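\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RV}{\mathrm{RV}}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}
\title[Arcsine laws for the single-server queue]{Arcsine Laws for the Single-Server Queue and the Tempered Erlang Queue with Independent Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we find all limit laws of $B(t)/t$ and $W(t)/t$ for the $GI/GI/1$ queue, where $B(t)$ is the total busy time and $W(t)$ is the virtual waiting time. No moments are assumed. We give necessary and sufficient conditions, in terms of regular variation, for the first ratio to have a limit other than the constants $0$ and $1$, and for the second to have a finite limit other than $0$. When the inter-arrival and service tails are asymptotically proportional and regularly varying with index $-\alpha\in(-1,0)$, these limits and that of the queue length are obtained explicitly, and the probability of a busy server tends to the exponential of a dilogarithm. We then study the tempered Erlang queue with multiple arrivals in which arrivals and services have independent clocks, as the tempering parameter $\theta$ tends to zero. For load less than one, its stationary mean queue length is asymptotic to an explicit multiple of $\theta^{-\alpha}$, whereas with a common clock it does not depend on $\theta$.
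\end{abstract}

\maketitle

\section{Introduction}
The $GI/GI/1$ queue is the basic model of congestion at a single server. Its inter-arrival times and service times form two independent sequences of independent and identically distributed (iid) random variables. If both means are finite, their ratio $\rho$ describes the system to first order: the server works a fraction $\min\{\rho,1\}$ of the time, and the virtual waiting time grows at rate $(\rho-1)^+$ (see Asmussen (2003)). Fractional queues have infinite means, and it is natural to ask what replaces these two laws.

Cahoy \textit{et al.} (2015) and Ascione \textit{et al.} (2020) studied the $M/M/1$ and $M/E_k/1$ queues run on the clock of an inverse stable subordinator. Pote and Kataria (2025) allowed multiple arrivals. Dhillon and Kataria (2025) used an inverse tempered stable clock in order to connect the fractional and Markovian models and to describe the congestion caused by bursty traffic. They obtained the state probabilities, the mean queue length and, for single arrivals, a conditional waiting time distribution. In all these models one clock drives both the arrivals and the services, so the two are dependent. No customer arrives while the server is stalled, and the limiting distribution of the queue length is that of the Markovian queue.

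Less is known when the arrivals and services are independent and have infinite means. Szczotka (2016) proved heavy traffic theorems for the waiting times of successive customers and for stationary waiting times. Butt \textit{et al.} (2023) and Georgiou \textit{et al.} (2025) obtained scaling limits and recurrence results for a queue whose service clock also runs during idle periods. Ascione and Caputo (2026) used continuous mapping arguments to derive scaling limits for the length of five Mittag-Leffler queues, one of which is a $GI/GI/1$ queue. They proposed these limits as a substitute for the missing traffic intensity.

In this paper, we answer the question for an arbitrary $GI/GI/1$ queue. Let $B(t)$ be the total busy time and $W(t)$ the virtual waiting time. We show that a limit law of $B(t)/t$ is a point mass, a Bernoulli law or a member of an explicit two-parameter family of arcsine type. A finite limit law of $W(t)/t$ is a point mass or a member of a second explicit family. Each of the two families occurs if and only if the inter-arrival tail is regularly varying with index $-\alpha\in(-1,0)$ and the ratio of the service tail to the inter-arrival tail tends to some $\rho\in(0,\infty)$. In that case,
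\begin{equation*}
\lim_{t\to\infty}\Pr(\text{the server is busy at time }t)=\exp\Big(\frac{1}{\pi\alpha}\operatorname{Im}\mathrm{Li}_2\big(-e^{i\pi\alpha}/\rho\big)\Big),
\end{equation*}
where $\mathrm{Li}_2$ is the dilogarithm. To our knowledge, this formula, the explicit limit laws and the necessity of the conditions are new.

These results are the counterparts for queues of the occupation time theorem of Lamperti (1958) and of the Dynkin--Lamperti theorem of renewal theory (see Bingham \textit{et al.} (1987), Section 8.6). For extensions of the former, we refer to Watanabe (1995) and Yamato (2026). Lamperti's theorem concerns processes that spend each excursion in one of two sets. It does not apply here, since a cycle of the queue consists of a busy period and an idle period that are dependent, and the limit laws turn out to be different.

The paper is arranged as follows. In Section \ref{sec2}, we fix the notation and state the known results that we use. In Section \ref{sec3}, we obtain the limit laws (Theorem \ref{thmlaws}) and prove the characterization (Theorem \ref{thmchar}), which is our main result. In Section \ref{sec4}, we keep the inter-arrival and inter-phase distributions of Dhillon and Kataria (2025) but give the server its own clock. As the tempering parameter $\theta$ tends to zero, we find the limit laws of the unconditional waiting time and of the queue length at large times $t=o(1/\theta)$, at times of order $1/\theta$ and, for load less than one, in equilibrium.

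\section{Preliminaries}\label{sec2}
We write $\Rightarrow$ for convergence in distribution, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$.

\subsection{The $GI/GI/1$ queue}
Let $\{A_n\}_{n\ge1}$ and $\{S_n\}_{n\ge1}$ be independent sequences of iid random variables in $(0,\infty)$. Set
\begin{equation*}
a(p)=\E e^{-pA_1},\quad b(z)=\E e^{-zS_1},\quad T_n=A_1+\dots+A_n,\quad \Sigma_n=S_1+\dots+S_n.
\end{equation*}
The system starts empty. The $n$th customer arrives at $T_n$, waits for a time $w_n=(d_{n-1}-T_n)^+$ and departs at $d_n=T_n+w_n+S_n$, where $T_0=\Sigma_0=d_0=0$. Let $C(t)=d_n$ for $T_n\le t<T_{n+1}$. Thus, $C(t)$ is the departure time of the last customer to have arrived, and it is non-decreasing in $t$. The virtual waiting time, the total busy time and the queue length are
\begin{equation*}
W(t)=(C(t)-t)^+,\quad B(t)=\int_0^t\mathbf 1_{\{W(y)>0\}}\dd y,\quad N(t)=\#\{n\ge1:T_n\le t<d_n\}.
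\end{equation*}

\subsection{Spitzer--Baxter identities}
Let $\{X_n\}_{n\ge0}$ be a random walk with $X_0=0$, and let $\sigma=\inf\{n\ge1:X_n<0\}$. For $0<v<1$ and $z\ge0$, we have (see Feller (1971), Chapter XVIII)
\begin{align}
\sum_{n=0}^\infty v^n\E e^{-z\max_{j\le n}X_j}&=\exp\Big(\sum_{n=1}^\infty\frac{v^n}{n}\E e^{-zX_n^+}\Big),\label{spitzer}\\
1-\E(v^\sigma e^{zX_\sigma};\sigma<\infty)&=\exp\Big(-\sum_{n=1}^\infty\frac{v^n}{n}\E(e^{zX_n};X_n<0)\Big).\label{baxter}
\end{align}

\subsection{Subordinators}
A Bernstein function $\varphi$ is the Laplace exponent of a subordinator, which is sent to $\infty$ at rate $\varphi(0+)$. It is non-decreasing and concave, and is either identically zero or strictly positive on $(0,\infty)$. Finite pointwise limits of Bernstein functions are Bernstein functions (see Schilling \textit{et al.} (2012), Chapters 3 and 5).

For $\theta\ge0$ and $0<\alpha<1$, let $\Psi_\theta(z)=(z+\theta)^\alpha-\theta^\alpha$ be the exponent of the tempered stable subordinator, and let $\{Y_{\theta,\alpha}(t)\}_{t\ge0}$ be its inverse. Then $Y_{0,\alpha}(t)$ has the law of $t^\alpha Z^{-\alpha}$, where $\E e^{-zZ}=e^{-z^\alpha}$. Let $Z'$ be an independent copy of $Z$ and let $\rho>0$. The ratio $R=\rho^{1/\alpha}Z'/Z$ satisfies (see Lamperti (1958), James (2010))
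\begin{equation}\label{ratio}
\Pr(R\le x)=\frac1{\pi\alpha}\Arg(\rho+x^\alpha e^{i\pi\alpha}),\ x>0.
\end{equation}
In particular, $\log R$ is integrable, and $\alpha\E\log R=\log\rho$ by symmetry.

\subsection{Means of Dirichlet processes}\label{secMK}
Let $F$ be a non-degenerate distribution function on $[0,\infty)$ with $\int\log(1+y)F(\mathrm dy)<\infty$. There is a unique law $\mathcal M(F)$ on $[0,\infty)$ such that
\begin{equation}\label{MK}
\int\frac{\mathcal M(F)(\mathrm dx)}{1+zx}=\exp\Big(-\int\log(1+zy)F(\mathrm dy)\Big),\ z>0.
\end{equation}
It is absolutely continuous with density
\begin{equation}\label{CR}
\frac1\pi\sin(\pi F(x))\exp\Big(-\int\log|x-y|F(\mathrm dy)\Big)
\end{equation}
(see Cifarelli and Regazzini (1990), Regazzini \textit{et al.} (2002)). Connections between such laws and ratios of stable variables are developed in James (2010).

\subsection{A continuity theorem}\label{seccont}
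Let $f_j:(0,\infty)\to[0,1]$ be non-increasing functions whose Laplace transforms converge on $(0,\infty)$. Then the limit is the Laplace transform of a non-increasing function $f$, and $f_j\to f$ at every continuity point of $f$. This follows from Helly's theorem and the uniqueness of Laplace transforms.

\section{Arcsine laws for the single-server queue}\label{sec3}
For $0\le\alpha\le1$ and $0<\rho<\infty$, we say that the queue satisfies $\RV(\alpha,\rho)$ if
\begin{equation*}
1-a(p)\text{ is regularly varying at $0$ with index }\alpha\quad\text{and}\quad\lim_{p\downarrow0}\frac{1-b(p)}{1-a(p)}=\rho.
\end{equation*}
For $\alpha<1$, this holds if and only if $\Pr(A_1>t)$ is regularly varying with index $-\alpha$ and $\Pr(S_1>t)/\Pr(A_1>t)\to\rho$. In that case, $1-a(1/t)\sim\Gamma(1-\alpha)\Pr(A_1>t)$ (see Bingham \textit{et al.} (1987), Corollary 8.1.7). A queue with finite means satisfies $\RV(1,\E S_1/\E A_1)$.

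For a measure $\nu$ on $[0,\infty]^2$ and $s,z,r>0$, let
\begin{align*}
L(s,z)&=\int e^{-sx}\big(1-e^{-z(y-x)^+}\big)\,\nu(\mathrm dx,\mathrm dy),\\
I(s,r)&=\int e^{-ry}\big(e^{-sy}-e^{-sx}\big)^+\,\nu(\mathrm dx,\mathrm dy).
\end{align*}
Both integrands extend continuously to $[0,\infty]^2$. To the queue, we attach the harmonic renewal measure
\begin{equation*}
\nu(\mathrm dx,\mathrm dy)=\sum_{n=1}^\infty\frac1n\Pr(T_n\in\mathrm dx)\Pr(\Sigma_n\in\mathrm dy).
\end{equation*}
See Greenwood \textit{et al.} (1982) for the use of such measures in fluctuation theory. First, we express the required transforms through $L$ and $I$. Identities of this type are classical (see Cohen (1982)).

\begin{lemma}\label{lemtrans}
Let $g(s,z)=a(s)(1-b(z))e^{-L(s,z)}/(1-a(s))$. For $p,s,z,r>0$,
\begin{align}
p\int_0^\infty e^{-pt}\E e^{-zC(t)}\dd t&=(1-a(p))\Big(1+\frac{a(p+z)b(z)}{1-a(p+z)}e^{-L(p+z,z)}\Big),\label{trC}\\
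g(s,z)&=\int_0^\infty e^{-st}\Big(z\Pr(W(t)>0)+(s-z)\E\big(1-e^{-zW(t)}\big)\Big)\dd t,\label{trW}\\
s\int_0^\infty e^{-st}\E e^{-rB(t)}\dd t&=1-\frac{r\,a(s)}{s+r}e^{-I(s,r)}.\label{trB}
\end{align}
\end{lemma}
\begin{proof}
Let $X_n=\Sigma_n-T_n$. We have $w_1=0$ and $w_{n+1}=(w_n+S_n-A_{n+1})^+$. Reversing the order of the pairs $(S_j,A_{j+1})$, $j\le n$, gives
\begin{equation*}
\E e^{-sT_{n+1}-zw_{n+1}}=a(s)\E e^{-sT_n-z\max_{j\le n}X_j}.
\end{equation*}
We tilt the law of each $A_j$ by the density $e^{-sx}/a(s)$ and use \eqref{spitzer} with $v=a(s)$. As $1-a(s)=\exp(-\sum_n a(s)^n/n)$, we get
\begin{equation}\label{sumw}
\sum_{n=1}^\infty\E e^{-sT_n-zw_n}=\frac{a(s)}{1-a(s)}e^{-L(s,z)}.
\end{equation}
On splitting the integral at the arrival times, the left side of \eqref{trC} becomes $(1-a(p))\sum_{n\ge0}\E e^{-pT_n-zd_n}$. So, \eqref{trC} follows from \eqref{sumw}.

The function $e^{-st}(1-e^{-zW(t)})$ vanishes at $t=0$ and at infinity. It jumps by $e^{-sT_n-zw_n}(1-e^{-zS_n})$ at $T_n$. Between the jumps it is absolutely continuous with derivative
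\begin{equation*}
-e^{-st}\big(z\mathbf 1_{\{W(t)>0\}}+(s-z)(1-e^{-zW(t)})\big).
\end{equation*}
On taking expectations and using \eqref{sumw}, we obtain \eqref{trW}.

After $T_1$, the queue runs through independent cycles. The busy and idle parts of a cycle have the joint law of $(\Sigma_\sigma,-X_\sigma)$, and the busy part is infinite if $\sigma=\infty$. Let $f(z)=\E(e^{-(s+r)\Sigma_\sigma+zX_\sigma};\sigma<\infty)$. By integrating by parts and summing over the cycles, we get
\begin{equation*}
1-s\int_0^\infty e^{-st}\E e^{-rB(t)}\dd t=r\E\int_0^\infty e^{-st-rB(t)}\dd B(t)=\frac{r\,a(s)}{s+r}\cdot\frac{1-f(0)}{1-f(s)}.
\end{equation*}
Finally, tilt each $S_j$ by $e^{-(s+r)y}/b(s+r)$. Then \eqref{baxter} with $v=b(s+r)$ shows that the last ratio is $e^{-I(s,r)}$.
\end{proof}

For a pair $(\varphi,\chi)$ of Bernstein functions, let $\{\cA_u\}_{u\ge0}$ and $\{\cS_u\}_{u\ge0}$ be independent subordinators with these exponents. The functions $L$ and $I$ of the pair are those of the measure
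\begin{equation}\label{nu}
\nu(\mathrm dx,\mathrm dy)=\int_0^\infty\Pr(\cA_u\in\mathrm dx)\Pr(\cS_u\in\mathrm dy)\frac{\mathrm du}{u}.
\end{equation}
This measure is unchanged when $\varphi$ and $\chi$ are multiplied by the same positive constant.

\begin{lemma}\label{lemlim}
Consider queues indexed by $j$, and numbers $\gamma_j\to\infty$, such that
\begin{equation}\label{array}
\gamma_j(1-a_j(p))\to\varphi(p),\qquad\gamma_j(1-b_j(z))\to\chi(z),\qquad p,z>0,
\end{equation}
where $\varphi$ and $\chi$ are finite and not both zero. Then $I_j\to I$, and $I$ is finite if and only if $\chi\not\equiv0$. If $\varphi\not\equiv0$, then also $L_j\to L<\infty$.
\end{lemma}
\begin{proof}
Let $n=\lceil\gamma_ju\rceil$. By \eqref{array}, $(T_n,\Sigma_n)\Rightarrow(\cA_u,\cS_u)$ in $[0,\infty]^2$ for each $u>0$. If $f$ is either of the two integrands, then
\begin{equation}\label{riemann}
\int f\dd\nu_j=\int_0^\infty\frac{\gamma_j}{n}\E f(T_n,\Sigma_n)\dd u,
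\end{equation}
and the function under the last integral tends to $u^{-1}\E f(\cA_u,\cS_u)$. The integrand of $L$ is at most $e^{-sx}\wedge(1-e^{-zy})$, and that of $I$ is at most $e^{-sy}\wedge(1-e^{-sx})$. So, if $\varphi\not\equiv0$ in the first case or $\chi\not\equiv0$ in the second, there are $c_1,c_2>0$ such that
\begin{equation*}
\E f(T_n,\Sigma_n)\le e^{-c_1n/\gamma_j}\wedge(c_2n/\gamma_j)
\end{equation*}
for all large $j$ and all $n$. Thus, $(e^{-c_1u}/u)\wedge c_2$ is an integrable majorant in \eqref{riemann}. If $\chi\equiv0$, then $I(s,r)=\int_0^\infty(1-e^{-u\varphi(s)})u^{-1}\dd u=\infty$, and Fatou's lemma applies.
\end{proof}

The next result is a form of the distributional Little's law (see Haji and Newell (1971), Bertsimas and Mourtzinou (1997)).

\begin{lemma}\label{lemlittle}
Let $\iota=\min\{n\ge1:d_n>t\}$ and $H(t)=(t-T_\iota)^+$. Then
\begin{equation}\label{age}
\Pr(H(t)\ge x)=\Pr(C(t-x)>t),\ 0<x<t.
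\end{equation}
Moreover, $0\le N(t)-M(H(t))\le1$, where $M$ is a copy of the arrival counting process that is independent of $H(t)$.
\end{lemma}
\begin{proof}
Both events in \eqref{age} say that some customer who arrived by time $t-x$ is still present at time $t$. The index $\iota$ is a stopping time for the pairs $(A_n,S_n)$. So, the counting process $M$ of $A_{\iota+1},A_{\iota+2},\dots$ has the stated law and is independent of $T_\iota$. The customers present at time $t$ are those with $n\ge\iota$ and $T_n\le t$.
\end{proof}

We now obtain the limit laws. With $R$ as in \eqref{ratio}, let
\begin{equation*}
\Delta(x)=\big(x^{2\alpha}+2\rho x^\alpha\cos\pi\alpha+\rho^2\big)^{1/2},\qquad\kappa=e^{\alpha\E\log(R\wedge1)}.
\end{equation*}
Since $\mathrm{Li}_2(w)=-\int_0^1\log(1-wy)y^{-1}\dd y$, it follows from \eqref{ratio} that
\begin{equation}\label{kappa}
\log\kappa=-\int_0^1\Pr(R^\alpha\le y)\frac{\mathrm dy}{y}=\frac1{\pi\alpha}\operatorname{Im}\mathrm{Li}_2\big(-e^{i\pi\alpha}/\rho\big).
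\end{equation}

\begin{theorem}\label{thmlaws}
Let $\RV(\alpha,\rho)$ hold with $0<\alpha<1$. Then, as $t\to\infty$:

\noindent(i) $\Pr(N(t)>0)\to\kappa$.

\noindent(ii) $B(t)/t\Rightarrow\beta_{\alpha,\rho}$, where $\beta_{\alpha,\rho}$ has mean $\kappa$ and density
\begin{equation}\label{densB}
\frac{\kappa\sin\pi\alpha}{\pi}\,\frac{x^{\alpha-1}(1-x)^{\alpha-1}}{\Delta(x)}\,e^{-\alpha\E\log|x-(R\wedge1)|},\ 0<x<1.
\end{equation}
(iii) $W(t)/t\Rightarrow\xi_{\alpha,\rho}$, where $\xi_{\alpha,\rho}$ has mass $1-\kappa$ at $0$ and density
\begin{equation}\label{densW}
\frac{\rho\sin\pi\alpha}{\pi}\,\frac{(1+x)^{\alpha-1}}{\Delta(1+x)}\,e^{-\alpha\E\log|x-(R-1)^+|},\ x>0.
\end{equation}
(iv) With $Y_{0,\alpha}(1)$ independent of $\xi_{\alpha,\rho}$,
\begin{equation*}
\Gamma(1-\alpha)\Pr(A_1>t)\,N(t)\Rightarrow\Big(\frac{\xi_{\alpha,\rho}}{1+\xi_{\alpha,\rho}}\Big)^\alpha Y_{0,\alpha}(1).
\end{equation*}
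\end{theorem}
\begin{proof}
Let $t_j\to\infty$ and divide all inter-arrival and service times by $t_j$. The resulting queues have $C_j(u)=C(t_ju)/t_j$, and similarly for $W_j$, $B_j$ and $H_j$. They satisfy \eqref{array} with $\gamma_j=1/(1-a(1/t_j))$, $\varphi(p)=p^\alpha$ and $\chi(z)=\rho z^\alpha$. The rest of the proof applies to any sequence of queues that satisfies \eqref{array} with this pair.

The vector $(\cA_u,\cS_u)$ has the law of $u^{1/\alpha}Z\cdot(1,R)$. By Frullani's integral,
\begin{equation}\label{LIstable}
L(s,z)=\alpha\E\log\Big(1+\frac zs(R-1)^+\Big),\qquad I(s,r)=\alpha\E\log\frac{s+r(R\wedge1)}{(s+r)(R\wedge1)}.
\end{equation}
Let $\zeta$ have the law $\mathcal M(F)$, where $F=(1-\alpha)\delta_0+\alpha\,\mathrm{Law}(R\vee1)$. From \eqref{trC}, Lemma \ref{lemlim} and \eqref{MK}, we get
\begin{equation}\label{limC}
\int_0^\infty e^{-pu}\E e^{-zC_j(u)}\dd u\to\frac1p\exp\Big(-\alpha\E\log\Big(1+\frac zp(R\vee1)\Big)\Big)=\E\frac1{p+z\zeta}.
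\end{equation}
The limit is the Laplace transform of the continuous function $u\mapsto\E e^{-zu\zeta}$. By Section \ref{seccont},
\begin{equation}\label{Czeta}
C_j(u)\Rightarrow u\zeta\quad\text{for every }u>0.
\end{equation}
As $\zeta$ has a density, $\Pr(W_j(u)>0)\to\Pr(\zeta>1)$ for every $u>0$. On taking $s=z=1$ in \eqref{trW}, we find
\begin{equation*}
\Pr(\zeta>1)=\lim_jg_j(1,1)=\rho e^{-\alpha\E\log(R\vee1)}=\kappa,
\end{equation*}
where we have used $\alpha\E\log R=\log\rho$. This proves (i). Also, $W_j(1)\Rightarrow\xi_{\alpha,\rho}=(\zeta-1)^+$. For $y>1$, \eqref{ratio} gives
\begin{equation*}
\sin(\pi F(y))=\sin(\pi\alpha\Pr(R>y))=\rho\sin(\pi\alpha)/\Delta(y).
\end{equation*}
So, \eqref{densW} follows from \eqref{CR}, and (iii) is proved.

Next, let $\hat\beta$ have the law $\mathcal M(G)$, where $G=(1-\alpha)\delta_1+\alpha\,\mathrm{Law}(R\wedge1)$. By \eqref{MK} and \eqref{LIstable},
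\begin{equation*}
\kappa\,\E\frac1{s+r\hat\beta}=\frac{e^{-I(s,r)}}{s+r}.
\end{equation*}
On multiplying by $r$ and letting $r\to\infty$, we get $\kappa\E(1/\hat\beta)=1$. Hence $\Pr(\beta\in\mathrm dx)=\kappa x^{-1}\Pr(\hat\beta\in\mathrm dx)$ defines a probability law with mean $\kappa$. From \eqref{trB} and Lemma \ref{lemlim},
\begin{equation}\label{limB}
s\int_0^\infty e^{-su}\E e^{-rB_j(u)}\dd u\to1-\frac{re^{-I(s,r)}}{s+r}=1-\E\frac{r\beta}{s+r\beta}=\E\frac{s}{s+r\beta}.
\end{equation}
Thus, $B_j(1)\Rightarrow\beta$ by Section \ref{seccont}. For $0<x<1$, we have $\sin(\pi G(x))=x^\alpha\sin(\pi\alpha)/\Delta(x)$, and \eqref{CR} gives \eqref{densB}. This proves (ii).

By \eqref{age} and \eqref{Czeta}, $\Pr(H_j(1)\ge x)\to\Pr((1-x)\zeta>1)$ for $0<x<1$. That is, $H_j(1)\Rightarrow V=\xi_{\alpha,\rho}/(1+\xi_{\alpha,\rho})$. Further,
\begin{equation*}
\Pr(M_j(x)\ge\gamma_ju)=\Pr(T_{\lceil\gamma_ju\rceil}\le x)\to\Pr(\cA_u\le x),
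\end{equation*}
so that $M_j(x)/\gamma_j\Rightarrow Y_{0,\alpha}(x)$. The Laplace transforms of these variables are monotone in $x$ and have a limit that is continuous in $x$. So, they converge locally uniformly in $x$. By the independence in Lemma \ref{lemlittle}, $N_j(1)/\gamma_j\Rightarrow Y_{0,\alpha}(V)$ with $V$ independent of $Y_{0,\alpha}$. Now (iv) follows from self-similarity.
\end{proof}

\begin{remark}
As $R$ takes values on both sides of $1$, we have $0<\kappa<\rho\wedge1$. So, for every $\rho$, the system is empty with probability bounded away from zero, and the waiting time is of order $t$ with probability bounded away from zero. There is no transition at $\rho=1$. For $\alpha=1/2$ and $\rho=1$, \eqref{kappa} gives $\kappa=e^{-2\mathbf G/\pi}\approx0.558$, where $\mathbf G$ is Catalan's constant.
\end{remark}

\begin{remark}
The density \eqref{densB} is of order $x^{\alpha-1}$ at $0$ and of order $(1-x)^{\alpha\Pr(R<1)-1}$ at $1$. The densities of Lamperti (1958) have the same exponent at both ends, so \eqref{densB} is not one of them. For Mittag-Leffler inter-arrival and service times, a scaling limit of the queue length was obtained by Ascione and Caputo (2026). Part (iv) gives its one-dimensional distributions when the two orders are equal.
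\end{remark}

Next, we show that no other limits occur, apart from constants and Bernoulli laws. Nothing is assumed about the laws of $A_1$ and $S_1$ on $(0,\infty)$.

\begin{theorem}\label{thmchar}
Consider any $GI/GI/1$ queue, and let $t\to\infty$.

\noindent(a) $B(t)/t$ converges in distribution to a random variable $\beta$ with $0<\E\beta<1$ if and only if $\RV(\alpha,\rho)$ holds with $\alpha<1$, or with $\alpha=1$ and $\rho<1$. The limit is a Bernoulli variable with mean $\rho/(1+\rho)$ if $\alpha=0$, it is $\beta_{\alpha,\rho}$ if $0<\alpha<1$, and it is the constant $\rho$ if $\alpha=1$.

\noindent(b) $W(t)/t$ converges in distribution to a finite random variable $\xi$ with $\Pr(\xi>0)>0$ if and only if $\RV(\alpha,\rho)$ holds with $0<\alpha<1$, or with $\alpha=1$ and $\rho>1$. The limit is $\xi_{\alpha,\rho}$ in the first case and the constant $\rho-1$ in the second.
\end{theorem}
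\begin{proof}
\textit{Sufficiency.} For $0<\alpha<1$, this is Theorem \ref{thmlaws}. For $\alpha=1$, \eqref{LIstable} holds with $R=\rho$. Then \eqref{limC} and \eqref{limB} hold with $\zeta=\rho\vee1$ and $\beta=\rho\wedge1$. For $\alpha=0$, the limiting pair is $(\varphi,\chi)=(1,\rho)$, and both subordinators take only the values $0$ and $\infty$. Thus,
\begin{equation}\label{Izero}
I(s,r)=\nu(\{(\infty,0)\})=\int_0^\infty(1-e^{-u})e^{-\rho u}\frac{\mathrm du}u=\log\frac{1+\rho}{\rho},
\end{equation}
and \eqref{limB} holds with the stated Bernoulli variable. In both cases, Section \ref{seccont} gives the convergence.

\smallskip
\textit{The set of limiting pairs.} For the necessity, let
\begin{equation*}
\gamma_t=\frac1{2-a(1/t)-b(1/t)},\quad\varphi_t(p)=\gamma_t(1-a(p/t)),\quad\chi_t(z)=\gamma_t(1-b(z/t)).
\end{equation*}
Then $\gamma_t\to\infty$, and $\varphi_t,\chi_t$ are Bernstein functions with $\varphi_t(1)+\chi_t(1)=1$. By monotonicity and concavity, the pairs with this normalization form a compact set under locally uniform convergence on $(0,\infty)$. Let $\cE$ be the set of limit points of $(\varphi_t,\chi_t)$ as $t\to\infty$. It is non-empty and compact. On replacing $t$ by $t/c$, we see that
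\begin{equation}\label{zoom}
(\varphi,\chi)\in\cE\quad\text{implies}\quad\frac{(\varphi(c\,\cdot),\chi(c\,\cdot))}{\varphi(c)+\chi(c)}\in\cE,\ c>0.
\end{equation}
The condition $\RV(\alpha,\rho)$ holds if and only if $(p^\alpha,\rho z^\alpha)/(1+\rho)$ is the only element of $\cE$. For each pair in $\cE$, Lemma \ref{lemlim} applies to the rescaled queues along a sequence $t_j\to\infty$.

\smallskip
\textit{Necessity in (a).} Let $B(t)/t\Rightarrow\beta$ with $0<\E\beta<1$, and let $(\varphi,\chi)\in\cE$. Since $B(tu)/t\Rightarrow u\beta$ for all $u>0$, we can pass to the limit in \eqref{trB}. This gives
\begin{equation}\label{Ibeta}
e^{-I(s,r)}=\E\frac{(s+r)\beta}{s+r\beta}\in(0,1).
\end{equation}
As $I<\infty$, we have $\chi\not\equiv0$. As $I>0$, we have $\varphi\not\equiv0$. Let $\nu^-$ be the restriction of \eqref{nu} to $\{0\le y<x\le\infty\}$. For $0<s<q$,
\begin{equation*}
I(s,q-s)=\int e^{-qy}\big(1-e^{-s(x-y)}\big)\,\nu^-(\mathrm dx,\mathrm dy).
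\end{equation*}
The limit as $s\downarrow0$ is the Laplace transform of the part of $\nu^-$ on $\{x=\infty\}$. The derivative in $s$ is the Laplace transform of $(x-y)\nu^-(\mathrm dx,\mathrm dy)$ on $\{x<\infty\}$, in the coordinates $(y,x-y)$, evaluated on an open set. So, \eqref{Ibeta} determines $\nu^-$. That is, \emph{all pairs in $\cE$ have the same measure $\nu^-$}. We distinguish three cases.

\textit{Case 1: $\cE$ contains a pair of constant functions.} Write it as $(1,\rho)/(1+\rho)$. Then $\nu^-$ is a point mass at $(\infty,0)$ of size \eqref{Izero}. For any pair in $\cE$, this atom forces $\varphi(0+)>0$ and $\chi(\infty)<\infty$. Hence $\Pr(\cA_u=\infty)>0$ and $\Pr(\cS_u=0)>0$ for all $u>0$. The sets $\{\infty\}\times(0,\infty)$ and $(0,\infty)\times\{0\}$ have no mass. So, $\cA_u$ and $\cS_u$ lie in $\{0,\infty\}$ almost surely, for almost every $u$. Thus, the pair is constant, and \eqref{Izero} identifies it. Hence $\RV(0,\rho)$ holds.

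\textit{Case 2: $\cE$ contains a linear pair $(p,\rho z)/(1+\rho)$.} As $I>0$, we have $\rho<1$. The measure $\nu^-$ is carried by the ray $\{(x,\rho x):0<x<\infty\}$ and has first marginal $\mathrm dx/x$. So, for any pair in $\cE$ and almost every $u$, either $\cA_u\le\cS_u$ or $\cA_u=\cS_u/\rho$, almost surely. In particular, $\cA_u\le\cS_u/\rho$. Since the two variables are independent and $\Pr(\cS_u<\infty)>0$, the variable $\cA_u$ is bounded. A bounded infinitely divisible variable is constant, so $\cA_u=\delta u$ for some $\delta>0$. The first marginal of $\nu^-$ is then $\Pr(\cS_{x/\delta}<x)\,\mathrm dx/x$. It follows that $\cS_u<\cA_u$, and hence $\cS_u=\rho\delta u$, almost surely for almost every $u$. Thus, $\RV(1,\rho)$ holds.

\textit{Case 3: $\cE$ contains no constant pair and no linear pair.} Let $(\varphi,\chi)\in\cE$. We claim that
\begin{equation}\label{atzero}
\varphi(0+)=\chi(0+)=0,\qquad\varphi'(0+)=\infty.
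\end{equation}
Let $c\downarrow0$ in \eqref{zoom}. If the first assertion fails, the limit is a constant pair. If the first holds and the second fails, then the limit is a linear pair when $\chi'(0+)<\infty$, and every limit point has first component zero when $\chi'(0+)=\infty$. None of these pairs is in $\cE$, which proves \eqref{atzero}.

Fix $c>0$, let $\nu_c$ be the measure \eqref{nu} of the rescaled pair in \eqref{zoom}, and set
\begin{equation*}
h(p,z)=\frac{\varphi(cp)+\chi(cz)}{\varphi(p)+\chi(z)}.
\end{equation*}
From \eqref{nu}, we have
\begin{equation*}
\int xe^{-px-zy}\,\nu(\mathrm dx,\mathrm dy)=\frac{\varphi'(p)}{\varphi(p)+\chi(z)}<\infty,\ p,z>0,
\end{equation*}
and the corresponding identity for $\nu_c$. Since $\nu_c$ and $\nu$ agree on $\{y<x\}$,
\begin{equation}\label{logh}
\frac{\partial}{\partial p}\log h(p,z)=\int_{\{y\ge x\}}xe^{-px-zy}\,\nu_c(\mathrm dx,\mathrm dy)-\int_{\{y\ge x\}}xe^{-px-zy}\,\nu(\mathrm dx,\mathrm dy).
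\end{equation}
If $y\ge x$, $0<\varepsilon<z$ and $\operatorname{Re}p\ge2\varepsilon-z$, then $|e^{-px-zy}|\le e^{-\varepsilon x-\varepsilon y}$. So, the right side of \eqref{logh} is holomorphic in the half-plane $\operatorname{Re}p>-z$. Therefore, for each $z>0$, the function $h(\cdot,z)$ extends holomorphically to this half-plane, which contains $p=0$.

For $z_1,z_2>0$, write $h_i=h(\cdot,z_i)$. The definition of $h$ gives
\begin{equation*}
(h_1(p)-h_2(p))\varphi(p)=\chi(cz_1)-\chi(cz_2)-h_1(p)\chi(z_1)+h_2(p)\chi(z_2),\ p>0.
\end{equation*}
Suppose that $h_1\not\equiv h_2$. Then $\varphi$ agrees, for small $p>0$, with a function that is meromorphic near $0$. This function has no pole at $0$ because $\varphi(0+)=0$. So, $\varphi'(0+)<\infty$, which contradicts \eqref{atzero}.

Hence $h(p,z)$ does not depend on $z$. On letting $z\downarrow0$, we get $h(p,z)=\varphi(cp)/\varphi(p)$, that is,
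\begin{equation*}
\frac{\chi(cz)}{\chi(z)}=\frac{\varphi(cp)}{\varphi(p)},\qquad p,z,c>0.
\end{equation*}
The common value depends only on $c$, and is multiplicative and monotone in $c$. So, it equals $c^\alpha$, and $0<\alpha<1$ by \eqref{atzero}. Thus, each pair in $\cE$ has the form $(p^\alpha,\rho z^\alpha)/(1+\rho)$. For such a pair, \eqref{nu} and \eqref{ratio} give
\begin{equation*}
\nu^-(\{1\le x\le e,\ y\le vx\})=\alpha\Pr(R\le v)\sim\frac{\sin\pi\alpha}{\pi\rho}\,v^\alpha,\qquad v\downarrow0.
\end{equation*}
So, $\nu^-$ determines $\alpha$ and $\rho$. Hence $\cE$ has one element, and (a) is proved.

\smallskip
\textit{Necessity in (b).} Let $W(t)/t\Rightarrow\xi<\infty$ with $\Pr(\xi>0)>0$, and let $(\varphi,\chi)\in\cE$. For $T_n\le t<T_{n+1}$, we have $\Sigma_n\le C(t)\le t+W(t)$. Therefore,
\begin{equation*}
p\int_0^\infty e^{-pt}\E e^{-z(t+W(t))}\dd t\le\frac{1-a(p)}{1-a(p)b(z)}.
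\end{equation*}
On rescaling and passing to the limit, we get
\begin{equation*}
\E\frac p{p+z(1+\xi)}\le\frac{\varphi(p)}{\varphi(p)+\chi(z)}.
\end{equation*}
So, $\varphi\not\equiv0$ for every pair in $\cE$. By Lemma \ref{lemlim}, the functions $g_j$ converge to $g(s,z)=\chi(z)e^{-L(s,z)}/\varphi(s)$. The convergence of $W(t)/t$ does not by itself control $\Pr(W(t)>0)$. So, we eliminate this term from \eqref{trW} by using the case $z=s$, and then pass to the limit:
\begin{equation}\label{gxi}
\frac{g(s,z)}z-\frac{g(s,s)}s=\frac{s-z}s\,\E\frac{\xi}{s+z\xi}.
\end{equation}
For a linear pair $(p,\rho z)/(1+\rho)$ with $\rho\le1$, we have $L=0$ and the left side of \eqref{gxi} vanishes. As $\Pr(\xi>0)>0$, every linear pair in $\cE$ has $\rho>1$.

We claim that $g(s,z)/z\to0$ as $z\to\infty$. Let $\delta_\varphi$ and $\delta_\chi$ be the drifts, that is, the limits of $\varphi(z)/z$ and $\chi(z)/z$ at infinity. The claim is clear if $\delta_\chi=0$. Otherwise, letting $c\to\infty$ in \eqref{zoom} gives a linear pair in $\cE$, and so $\delta_\chi>\delta_\varphi$. Now $\cS_u\ge\delta_\chi u$, while $\cA_u/u\to\delta_\varphi$ in probability as $u\downarrow0$. Hence
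\begin{equation*}
\lim_{z\to\infty}L(s,z)=\int_0^\infty\E(e^{-s\cA_u};\cS_u>\cA_u)\frac{\mathrm du}u=\infty,
\end{equation*}
and the claim follows.

On letting $z\to\infty$ in \eqref{gxi}, we obtain $g(s,s)=\Pr(\xi>0)$. Substituting this in \eqref{gxi} gives
\begin{equation*}
g(s,z)=\E\Big(\frac{z(1+\xi)}{s+z\xi};\,\xi>0\Big).
\end{equation*}
Thus, $g$ is positive, is the same for all pairs in $\cE$, depends only on $z/s$, and tends to $0$ as $z/s\to0$. Also,
\begin{equation}\label{Lbound}
0\le L(s,z)\le\int_0^\infty e^{-u\varphi(s)}\big(1-e^{-u\chi(z)}\big)\frac{\mathrm du}u=\log\Big(1+\frac{\chi(z)}{\varphi(s)}\Big).
\end{equation}
It follows that $1/g(s,z)-1\le\varphi(s)/\chi(z)\le1/g(s,z)$, and so
\begin{equation}\label{equiv}
\varphi(s)/\chi(z)\sim1/g(s,z)\to\infty\quad\text{as }z/s\to0.
\end{equation}
Therefore, $\varphi(s)/\varphi(s')=\lim_{z\downarrow0}g(s',z)/g(s,z)$, and this ratio depends only on $s/s'$. So, $\varphi(s)=\varphi(1)s^\alpha$, where $\alpha$ is determined by $g$. Concavity gives $\alpha\le1$, and \eqref{equiv} gives $\alpha>0$. Again by \eqref{equiv},
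\begin{equation*}
\frac{\chi(z)}{\varphi(1)}=\lim_{s\to\infty}s^\alpha g(s,z)=\rho z^\alpha,\quad\text{where }\rho=\lim_{s\to\infty}s^\alpha g(s,1)\in(0,\infty).
\end{equation*}
Hence $\cE$ has one element and $\RV(\alpha,\rho)$ holds. We have already seen that $\rho>1$ if $\alpha=1$. This completes the proof.
\end{proof}

\section{Tempered Erlang queue with independent clocks}\label{sec4}
Here, we apply the preceding method to tempered queues. Fix $0<\alpha<1$, integers $k,l\ge1$ and positive rates $\lambda_1,\dots,\lambda_l,\mu$. Set
\begin{equation*}
\Lambda=\sum_{m=1}^l\lambda_m,\qquad\lambda=\sum_{m=1}^lm\lambda_m,\qquad\rho=\lambda/\mu.
\end{equation*}
Groups of $m$ customers arrive at rate $\lambda_m$ on the clock $Y_{\theta,\alpha}$, and each customer needs $k$ phases of service. The durations of the phases are iid with Laplace transform $k\mu/(k\mu+\Psi_\theta(z))$. These are the arrival process and the inter-phase law of Dhillon and Kataria (2025). We depart from their model by taking the phases to be independent of the arrivals.

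The groups form a $GI/GI/1$ queue with
\begin{equation}\label{ab}
a(p)=\frac\Lambda{\Lambda+\Psi_\theta(p)},\qquad b(z)=\sum_{m=1}^l\frac{\lambda_m}\Lambda\Big(\frac{k\mu}{k\mu+\Psi_\theta(z)}\Big)^{km}.
\end{equation}
Let $\cN(t)$ be the number of individual customers in the system. The proof of Lemma \ref{lemlittle}, with the group sizes added to the filtration, gives
\begin{equation}\label{little2}
0\le\cN(t)-M^*(H(t))\le l.
\end{equation}
Here $M^*$ is a copy of the process that counts individual arrivals, independent of $H(t)$.

For $s\ge0$ and $y>0$, let $\vartheta_s(y)\in[0,\pi]$ be the argument of
\begin{equation*}
(1+s+y)^\alpha+\rho(1-y)^\alpha-1-\rho,
\end{equation*}
where $(1-y)^\alpha=(y-1)^\alpha e^{i\pi\alpha}$ for $y>1$. The expression vanishes for at most one $y$, where we put $\vartheta_s(y)=0$. Define
\begin{equation*}
\Theta(s,z)=\frac1\pi\int_0^\infty\frac{z\,\vartheta_s(y)}{y(y+z)}\dd y.
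\end{equation*}
The following factorization is of the type found by Rogers (1983) for processes with completely monotone jumps (see also Kwa\'snicki (2019)). We include a direct proof.

\begin{lemma}\label{lemWH}
For the pair $(\varphi,\chi)=(\Psi_1,\rho\Psi_1)$, we have $L(s,z)=\Theta(s,z)$ for all $s,z>0$.
\end{lemma}
\begin{proof}
Let $K(z)=\Psi_1(s-z)+\rho\Psi_1(z)$ and $\operatorname{Im}z>0$. The representation
\begin{equation*}
\Psi_1(z)=\frac{\sin\pi\alpha}\pi\int_1^\infty\frac z{z+y}\,\frac{(y-1)^\alpha}y\dd y
\end{equation*}
gives $0<\Arg\Psi_1(z)\le\Arg z$ and $\Arg(s-z)\le\Arg\Psi_1(s-z)<0$. Since $\Arg z-\Arg(s-z)<\pi$, it follows that $K(z)\ne0$ and $\Arg(s-z)\le\Arg K(z)\le\Arg z$. So, the principal logarithm of $K$ is holomorphic in the upper half-plane and has bounded imaginary part. Also, $K>0$ on a real neighbourhood of $[0,s]$. By the Poisson formula,
\begin{equation*}
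\log\frac{K(z)}{K(0)}=\frac1\pi\int_{\mathbb R}\Big(\frac1{x-z}-\frac1x\Big)\Arg K(x+i0)\dd x=\Theta(s,z)+\Theta_-(z),
\end{equation*}
where the two terms come from $x<0$ and $x>s$. By conjugation, this also holds for $\operatorname{Im}z<0$.

For purely imaginary $z$, we have $\E e^{-s\cA_u-z(\cS_u-\cA_u)}=e^{-uK(z)}$ and $\operatorname{Re}K(z)>0$. So, Frullani's integral gives
\begin{equation*}
\log\frac{K(z)}{K(0)}=\int e^{-sx}\big(1-e^{-z(y-x)}\big)\,\nu(\mathrm dx,\mathrm dy)=L(s,z)+L_-(z),
\end{equation*}
where $L_-$ is the integral over $\{y<x\}$.

The functions $L(s,\cdot)$ and $\Theta(s,\cdot)$ are holomorphic in the right half-plane, and $L_-$ and $\Theta_-$ in the left half-plane. All four are continuous up to the imaginary axis and are $O(\log|z|)$ at infinity. For $\Theta$ and $\Theta_-$, this is immediate. For $L$ and $L_-$, it follows from the inequality $|1-e^{-w}|\le4(1-e^{-|w|})$, $\operatorname{Re}w\ge0$, together with \eqref{Lbound} and
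\begin{equation*}
\int e^{-sx}\big(1-e^{-|z|x}\big)\,\nu(\mathrm dx,\mathrm dy)=\log\frac{\Psi_1(s+|z|)}{\Psi_1(s)}.
\end{equation*}
Hence $L(s,\cdot)-\Theta(s,\cdot)$ and $\Theta_--L_-$ join to form an entire function of logarithmic growth that vanishes at $0$. By Liouville's theorem, it is zero.
\end{proof}

\begin{theorem}\label{thmcross}
Let $t\to\infty$, and let $\theta\ge0$ vary with $t$.

\noindent(i) If $\theta t\to0$, then the conclusions (i)--(iii) of Theorem \ref{thmlaws} hold, and $\cN(t)/(\lambda t^\alpha)$ has the limit given in Theorem \ref{thmlaws}(iv).

\noindent(ii) If $\theta t\to\tau\in(0,\infty)$, then
\begin{equation*}
\theta W(t)\Rightarrow(\zeta_\tau-\tau)^+,\quad\Pr(\cN(t)>0)\to\Pr(\zeta_\tau>\tau),\quad\theta^\alpha\cN(t)\Rightarrow\lambda Y_{1,\alpha}(V_\tau).
\end{equation*}
Here, the laws of $\zeta_\tau$ have no atoms, are weakly continuous in $\tau$, and are determined by
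\begin{equation}\label{zetatau}
\int_0^\infty e^{-p\tau}\E e^{-z\zeta_\tau}\dd\tau=\frac{\Psi_1(p)}{p\,\Psi_1(p+z)}\,e^{-\Theta(p+z,z)},\ p,z>0.
\end{equation}
The variable $V_\tau\in[0,\tau]$ is independent of $Y_{1,\alpha}$, and $\Pr(V_\tau>x)=\Pr(\zeta_{\tau-x}>\tau)$ for $0\le x<\tau$.
\end{theorem}
\begin{proof}
In case (i), divide all times by $t$. By \eqref{ab}, the condition \eqref{array} holds with $\gamma=\Lambda t^\alpha$ and the pair $(p^\alpha,\rho z^\alpha)$. So, the proof of Theorem \ref{thmlaws} applies. For $\cN(t)$, we use \eqref{little2} and the law of large numbers for the group sizes, whose mean is $\lambda/\Lambda$.

In case (ii), multiply all times by $\theta$ and write $C_\theta(\tau)=\theta C(\tau/\theta)$. Now \eqref{array} holds with $\gamma=\Lambda\theta^{-\alpha}$ and the pair $(\Psi_1,\rho\Psi_1)$. By \eqref{trC}, Lemmas \ref{lemlim} and \ref{lemWH}, and Section \ref{seccont}, the right side of \eqref{zetatau} is the Laplace transform of a non-increasing function $f_z$. Moreover, $\E e^{-zC_\theta(\tau)}\to f_z(\tau)$ at its continuity points.

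To obtain the remaining properties, we remove the tempering by a change of measure. For $\theta^\alpha<\Lambda\wedge k\mu$, both $a(-\theta)$ and $b(-\theta)$ are finite, and they equal $1+O(\theta^\alpha)$. Let $\Pr^*$ be the law of the queue with transforms $a(p-\theta)/a(-\theta)$ and $b(z-\theta)/b(-\theta)$. Since $\Psi_\theta(\theta p-\theta)=\theta^\alpha(p^\alpha-1)$, these queues, after rescaling, satisfy \eqref{array} with the same $\gamma$ and the pair $(p^\alpha,\rho z^\alpha)$. By \eqref{Czeta}, $C_\theta(\tau)\Rightarrow\tau\zeta$ under $\Pr^*$ for all $\tau>0$.

Let $u>0$ and $n=\lceil\gamma u\rceil$. On the $\sigma$-field of the first $n$ pairs $(A_i,S_i)$, the density of $\Pr$ with respect to $\Pr^*$ is
\begin{equation*}
(a(-\theta)b(-\theta))^ne^{-\theta(T_n+\Sigma_n)}\le c(u),
\end{equation*}
where $c(u)$ does not depend on small $\theta$. Let $\Phi$ be a $[0,1]$-valued functional of $C_\theta$ on a fixed interval $[0,\tau_0]$. On $\{\theta T_n>\tau_0\}$, it depends only on the first $n$ pairs. So,
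\begin{equation*}
\E\Phi\le c(u)\E^*\Phi+\Pr(\theta T_n\le\tau_0),\qquad\limsup_{\theta\downarrow0}\Pr(\theta T_n\le\tau_0)\le e^{\tau_0-u\Psi_1(1)}.
\end{equation*}
As $u$ is arbitrary, any family $\Phi_\varepsilon$ of such functionals with $\lim_{\varepsilon\downarrow0}\limsup_{\theta\downarrow0}\E^*\Phi_\varepsilon=0$ has the same property under $\Pr$. Since $\zeta$ is finite and has no atoms, this applies to
\begin{equation*}
e^{-zC_\theta(\tau-\varepsilon)}-e^{-zC_\theta(\tau+\varepsilon)},\qquad\mathbf 1_{\{C_\theta(\tau)>1/\varepsilon\}},\qquad\mathbf 1_{\{|C_\theta(\tau)-x|<\varepsilon\}}.
\end{equation*}
The first family shows that $f_z$ is continuous on $(0,\infty)$. The second gives tightness, so that $C_\theta(\tau)\Rightarrow\zeta_\tau$ with $\E e^{-z\zeta_\tau}=f_z(\tau)$. The third shows that $\zeta_\tau$ has no atoms.

By monotonicity and continuity in $\tau$, we get $\theta C(t)\Rightarrow\zeta_\tau$ whenever $\theta t\to\tau$. This gives the first two limits. By \eqref{age}, it also gives $\theta H(t)\Rightarrow V_\tau$. Finally, $\theta^\alpha M^*(x/\theta)\Rightarrow\lambda Y_{1,\alpha}(x)$, and the third limit follows from \eqref{little2} as in the proof of Theorem \ref{thmlaws}(iv).
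\end{proof}

Next, let $\rho<1$ and $\theta>0$. Then $\E A_1=\alpha\theta^{\alpha-1}/\Lambda$, $\E S_1=\rho\E A_1$, and $A_1$ has a density. So, $w_n$, $W(t)$ and $\cN(t)$ converge in distribution to stationary variables $w_\infty$, $W_\infty$ and $\cN_\infty$. The formulas of Spitzer and Tak\'acs state that (see Asmussen (2003), Chapters VIII and X)
\begin{gather}
-\log\E e^{-zw_\infty}=\sum_{n=1}^\infty\frac1n\E\big(1-e^{-zX_n^+}\big),\qquad\E w_\infty=\sum_{n=1}^\infty\frac1n\E X_n^+,\label{statw}\\
\E e^{-zW_\infty}=1-\rho+\frac{1-b(z)}{z\E A_1}\E e^{-zw_\infty},\label{takacs}
\end{gather}
where $X_n=\Sigma_n-T_n$.

\begin{theorem}\label{thmstat}
Let $\rho<1$ and $\theta\downarrow0$. Then $\theta W_\infty\Rightarrow\omega$ and $\theta^\alpha\cN_\infty\Rightarrow\lambda Y_{1,\alpha}(\omega)$, where $\omega$ is independent of $Y_{1,\alpha}$ and
\begin{equation*}
\E e^{-z\omega}=1-\rho+\rho\,\frac{(1+z)^\alpha-1}{\alpha z}\,e^{-\Theta(0,z)},\ z>0.
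\end{equation*}
In particular, $\Pr(\omega>0)=\rho$. Moreover,
\begin{equation}\label{mean}
\lim_{\theta\downarrow0}\theta^\alpha\,\E\cN_\infty=\frac\lambda{\pi\alpha}\int_0^\infty\frac{\vartheta_0(y)}{y^2}\dd y\in(0,\infty).
\end{equation}
\end{theorem}
\begin{proof}
Let $\gamma=\Lambda\theta^{-\alpha}$, so that $\theta\E A_1=\alpha/\gamma$. As $\rho<1$, we can choose $\varepsilon\in(0,1)$ with $\Psi_1(\varepsilon)+\rho\Psi_1(-\varepsilon)>0$. By \eqref{ab}, there is $c>0$ such that
\begin{equation*}
\E e^{\varepsilon\theta X_n}=(a(\varepsilon\theta)b(-\varepsilon\theta))^n\le e^{-cn/\gamma}
\end{equation*}
for all $n$ and all small $\theta$. Thus, the variables $\theta X_n^+$ are uniformly integrable, and
\begin{equation*}
\theta\E X_n^+\le(\rho\alpha n/\gamma)\wedge(\varepsilon^{-1}e^{-cn/\gamma}).
\end{equation*}
We write the sums in \eqref{statw} as integrals, as in \eqref{riemann}, and use dominated convergence. With $\nu$ the measure of the pair $(\Psi_1,\rho\Psi_1)$, we obtain
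\begin{equation*}
-\log\E e^{-z\theta w_\infty}\to\int\big(1-e^{-z(y-x)^+}\big)\dd\nu,\qquad\theta\E w_\infty\to\int(y-x)^+\dd\nu<\infty.
\end{equation*}
As $s\downarrow0$, the function $\vartheta_s$ increases to $\vartheta_0$. So, the first limit equals $\Theta(0,z)$ by Lemma \ref{lemWH} and monotone convergence. On dividing by $z$ and letting $z\downarrow0$, we see that the second limit equals $\pi^{-1}\int_0^\infty\vartheta_0(y)y^{-2}\dd y$. It is positive because $\vartheta_0>0$ on $(1,\infty)$.

Now \eqref{takacs} shows that $\E e^{-z\theta W_\infty}$ has the stated limit. This limit tends to $1$ as $z\downarrow0$ and to $1-\rho$ as $z\to\infty$. Hence $\theta W_\infty\Rightarrow\omega$ and $\Pr(\omega>0)=\rho$.

For fixed $\theta$, \eqref{age} reads $\Pr(H(t)\ge x)=\Pr(W(t-x)>x)$, so that $H(t)\Rightarrow W_\infty$. The process $M^*$ has no fixed discontinuities. By \eqref{little2}, $\cN_\infty$ lies stochastically between $M^*(W_\infty)$ and $M^*(W_\infty)+l$, where $M^*$ and $W_\infty$ are independent. The limit of $\theta^\alpha\cN_\infty$ follows as in Theorem \ref{thmcross}.

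Finally, customers arrive at the long-run rate $\lambda\theta^{1-\alpha}/\alpha$. The sojourn of a customer consists of the waiting time of its group, which is independent of the group size, and at most $kl$ phases, each of mean $\alpha\theta^{\alpha-1}/(k\mu)$. By Little's law,
\begin{equation*}
\theta^\alpha\E\cN_\infty=\frac\lambda\alpha\big(\theta\E w_\infty+O(\theta^\alpha)\big),
\end{equation*}
which gives \eqref{mean}.
\end{proof}

\begin{remark}
The model of Dhillon and Kataria (2025) is a Markovian queue evaluated at the independent time $Y_{\theta,\alpha}(t)$, which tends to infinity. For $\rho<1$, its limiting queue length distribution is therefore the Markovian one, which has a finite mean and involves neither $\theta$ nor $\alpha$. By \eqref{mean}, independent clocks with the same inter-arrival and inter-phase laws give a stationary mean that is larger by a factor of order $\theta^{-\alpha}$. So, under weak tempering, the common-clock model does not approximate a system whose server is independent of its input.
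\end{remark}

\begin{remark}
Case 3 in the proof of Theorem \ref{thmchar} recovers a pair of exponents from the restriction of $\nu$ to one side of the diagonal. It is related in spirit to the theorem of Kwa\'snicki (2020), also proved by complex analysis, that a random walk is determined by its trace on the positive half-line. That theorem is not used here.
\end{remark}

\end{document}
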